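# Arbitrarily Weak Correlation Defeats the Kernel Elastic Net in Additive Fréchet Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable selection in additive Fréchet regression can be carried out with an Elastic Net penalty on reproducing kernel Hilbert space (RKHS) norms, with guarantees that rest on an irrepresentable condition. We determine how much dependence this condition tolerates, for a fixed number of jointly Gaussian covariates and a Gaussian, Laplacian or Matérn kernel of any bandwidth. As the ridge parameter tends to zero, the centered condition holds if and only if the active and inactive covariates are independent. With one active covariate and correlation $\rho\ne0$, the quantity required to be below one converges to $|\rho|^{-1/2}$, so it grows as the dependence weakens. The estimator itself also fails. Let the sparsity parameter tend to zero no faster than $n^{-1/2}\log n$, and let the ridge parameter be at most a constant multiple of it. Then, for almost every correlation matrix and every linear model with both active and inactive covariates, a false positive occurs with probability tending to one. The proof identifies a new irrepresentable index, a sum over walks in the correlation graph that does not depend on the kernel. Without the ridge term, and under a fourth moment condition, a reweighted Gaussian kernel restores the classical Lasso criterion.

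## 1 Introduction

Distributions, covariance matrices and other random objects are now common as regression responses. Fréchet regression (Petersen and Müller, 2019) models them through expected squared distances, and Tucker et al. (2023) studied variable selection for its global linear form. Yang et al. (2025) proposed a nonlinear approach. They reduce the object $Y$ to the scalar $U=d^2(Y,y)-d^2(Y,y_0)$ and fit an additive model with an Elastic Net penalty on RKHS norms. They suggest Gaussian and Laplacian kernels, and they prove selection consistency under an operator version of the irrepresentable condition.

In linear regression that condition is well understood. It is sufficient and nearly necessary for the Lasso (Zhao and Yu, 2006; Zou, 2006), it extends to the Elastic Net (Jia and Yu, 2010), and it holds whenever the correlations are small enough.

For kernels, the closest work is Bach (2008). He gave nearly matching sufficient and necessary conditions for multiple kernel learning, together with formulas for evaluating them with Gaussian kernels and inputs. His theory assumes that the true components lie in the range of the square root of a covariance operator. In our setting this excludes linear functions and Gaussian bumps. Guo et al. (2023) use an operator irrepresentable condition for functional predictors. It is also known that conditional expectations need not preserve an RKHS (Fukumizu et al., 2013; Klebanov et al., 2020).

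These works leave a basic question unanswered. *For the recommended kernels, how weak must the correlations be for the kernel Elastic Net to select correctly?*

We answer it for Gaussian covariates, and the answer is that no positive bound on the correlations suffices. The irrepresentable constant of an inactive covariate is zero under independence. Otherwise it is asymptotically at least $\rho_*^{-1/2}$, where $\rho_*$ is the largest absolute correlation of that covariate with an active one (Theorem 2). Every such dependent design has signals in the RKHS that produce false positives (Theorem 3). For almost every design, all linear signals do so (Theorem 4). These conclusions hold in the tuning ranges stated below, which include the range used by Yang et al. (2025).

The mechanism is that, on large scales, Gaussian conditional expectation acts as a dilation. This scaling is familiar from the spectral theory of Ornstein–Uhlenbeck operators (Metafune, 2001). The resulting norm bound on a Gaussian RKHS appears in work on Koopman operators (Philipp et al., 2024). Our contribution is to carry it through the additive projection and the penalized fit, including for signals outside the RKHS. Other drawbacks of the Gaussian kernel are discussed by Karvonen and Oates (2026). The one found here is shared by Matérn kernels, and a nonstationary kernel removes it (Theorem 5).

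Section 2 fixes the model. Section 3 introduces the dilations and the index. Section 4 states the results, Section 5 applies them to the designs of Yang et al. (2025), and Section 6 concludes. Proofs are in the supplement.

## 2 Preliminaries

**Notations and Setup.** Let $Y$ take values in a metric space, fix reference points $y,y_0$, and put $U=d^2(Y,y)-d^2(Y,y_0)$. We observe $n$ independent copies of $(X,U)$. The symbol $\|\cdot\|$ denotes the norm of the Hilbert space at hand, and $\varphi$ is the standard normal density.

**Assumption 1 (Model).** The dimension $p$ is fixed, and $X\sim N(0,R)$ for a nonsingular correlation matrix $R=(\rho_{ij})$. For a nonempty proper subset $S\subset\{1,\dots,p\}$ of size $s$,
$$U=c+\sum_{j\in S}f_j(X_j)+\epsilon,\qquad E(\epsilon\mid X)=0,\qquad EU^2<\infty,$$
where the $f_j\in L^2(\varphi)$ are nonconstant.

Linear components arise when $Y$ lies in a Hilbert space and $E(Y\mid X)=\alpha_0+\sum_j\alpha_jX_j$. Then $f_j(x)=\beta_jx$ with $\beta_j=2\langle\alpha_j,y_0-y\rangle$.

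**Assumption 2 (Kernel).** All covariates use the kernel $\kappa(x,x')=\int g(x-t)g(x'-t)\,dt$, where the probability density $g$ has Fourier transform
$$\hat g(\xi)=e^{-v\xi^2/2}\qquad\text{or}\qquad\hat g(\xi)=(1+v\xi^2)^{-q/2},\qquad v>0,\ q>1/2 .$$

Up to a constant factor, these are the Gaussian and Matérn kernels, and $q=1$ gives the Laplacian kernel. The RKHS is $\mathcal M=\{g*u:u\in L^2(\mathbb R)\}$, with $\|g*u\|_{\mathcal M}=\|u\|$. We use $u$ as a coordinate for $g*u$, so the feature map is $x\mapsto g(\cdot-x)$.

**The Estimator.** The kernel Elastic Net minimizes, over an intercept $c$ and $f_1,\dots,f_p\in\mathcal M$,
$$\frac1{2n}\sum_{i=1}^n\Big(U_i-c-\sum_{j=1}^pf_j(X_{ij})\Big)^2+\lambda_1\sum_{j=1}^p\|f_j\|_{\mathcal M}+\frac{\lambda_2}2\sum_{j=1}^p\|f_j\|_{\mathcal M}^2 .$$
The intercept is equivalent to centering the Gram matrices and the response. Let $\hat S$ be the set of nonzero components. If the minimizer is not unique, our statements apply to every minimizer.

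**Assumption 3 (Tuning).** For a constant $C$ and a deterministic sequence $\bar\lambda_n\to0$,
$$n^{-1/2}\log n\le\lambda_1\le\bar\lambda_n,\qquad 0\le\lambda_2\le C\lambda_1 .$$

Within this range the parameters may depend on the data. Assumption 5 of Yang et al. (2025) implies Assumption 3 for large $n$. It also implies $\lambda_2\to0$ and $\sqrt n\lambda_1^2\to\infty$.

## 3 Methodology

We define the irrepresentable constant in Subsection 3.1, relate conditional expectation to dilation in Subsection 3.2, and construct the index in Subsection 3.3.

### 3.1 The Irrepresentable Constant

Let $\Sigma_{ij}$ be the centered cross-covariance operators of the feature maps. For $k\notin S$, put
$$\Gamma_k(\lambda)=\sup\Big\{\|\Sigma_{kS}(\Sigma_{SS}+\lambda)^{-1}u\|:\ \max_{j\in S}\|u_j\|\le1\Big\}.$$
The norm in Assumption 4 of Yang et al. (2025) is at least $\max_k\Gamma_k(\lambda_2)$ and at most $\sum_k\Gamma_k(\lambda_2)$. That assumption requires the norm to stay below a constant smaller than one.

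**Remark 1.** Yang et al. display uncentered operators but center in their implementation. For uncentered operators, $\liminf_{\lambda\to0}\Gamma_k(\lambda)\ge1$ even when $R$ is the identity. Indeed, by duality, $\Gamma_k(\lambda)$ is the supremum of $\sum_j\|f_j^\lambda\|_{\mathcal M}$ over population ridge fits $f^\lambda$ to $f(X_k)$ with $\|f\|_{\mathcal M}\le1$. Take $f$ proportional to $\mu=E\kappa(\cdot,X_k)$. The fits converge in $L^2$ to the projection onto a space containing the constants, so $\sum_j\langle f_j^\lambda,\mu\rangle\to\langle f,\mu\rangle$. We therefore study the centered version.

### 3.2 Conditional Expectation as a Dilation

For $a\ne0$ let $D_aw(x)=|a|^{-1}w(x/a)$, so that $\|D_aw\|=|a|^{-1/2}\|w\|$. For $0<|a|\le1$ define $T_a$ on $L^2(\mathbb R)$ by
$$\widehat{T_au}(\xi)=\mu_a(\xi)\,\hat u(a\xi),\qquad \mu_a(\xi)=e^{-(1-a^2)\xi^2/2}\,\frac{\hat g(\xi)}{\hat g(a\xi)}\in(0,1].$$
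Set $T_0=D_0=0$. Then $T_aT_b=T_{ab}$, $D_aD_b=D_{ab}$, and $\|T_a\|\le|a|^{-1/2}$ for $a\neq0$. Taking Fourier transforms shows that
$$E\{g(\cdot-X_i)\mid X_j\}=T_{\rho_{ij}}\,g(\cdot-X_j)\qquad\text{if }\rho_{ij}\ne0. \tag{1}$$

Let $V_\ell u(x)=\ell^{1/2}u(\ell x)$, a unitary rescaling. The operator $V_\ell T_aV_\ell^{-1}$ is $D_a$ followed by the Fourier multiplier $\mu_a(\cdot/\ell)$. Since $\mu_a$ is continuous and $\mu_a(0)=1$,
$$V_\ell T_aV_\ell^{-1}\to D_a\quad\text{strongly as }\ell\to\infty,\text{ together with the adjoints.}\tag{2}$$

Thus a residual that is spread widely along an active covariate is compressed when it is viewed along a correlated inactive one. Compression raises the norm that enters the Karush–Kuhn–Tucker (KKT) conditions.

### 3.3 The Walk Index

Fix $k\notin S$. A *walk* from $j\in S$ is a sequence $\pi=(i_0,\dots,i_d,k)$ with $d\ge0$, $i_0=j$, all $i_t\in S$, and consecutive entries distinct. Its weight is $\rho_\pi=\rho_{i_0i_1}\cdots\rho_{i_dk}$. For $w$ with bounded support, define
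$$B_jw=\sum_{\pi\text{ from }j}(-1)^{d(\pi)}D_{\rho_\pi}w .$$
At each $x\ne0$ only finitely many terms contribute. This is the walk-sum expansion of a Gaussian regression coefficient (Malioutov et al., 2006), with each correlation replaced by a dilation.

Let $\chi(x)=x\,1\{|x|\le1\}$ and $\psi=\chi/\|\chi\|$. The *walk index* is
$$J_k(\theta)=\Big\|\sum_{j\in S}\theta_jB_j\psi\Big\|\in[0,\infty],\qquad\theta\in\mathbb R^S .$$
Call $R$ *generic* if the numbers $\log|\rho_{ij}|$, $i<j$, are finite and linearly independent over $\mathbb Q$. Lebesgue-almost every correlation matrix is generic.

**Lemma 1 (Values of the Index).**

(a) Always $J_k(\theta)\ge|R_{kS}R_{SS}^{-1}\theta|$.

(b) Suppose that some $j\in S$ has $\rho_{jk}\ne0$ and $\rho_{ik}=\rho_{ij}\rho_{jk}$ for all $i\in S$. Then $J_k(\theta)=|\theta_j|\,|\rho_{jk}|^{-1/2}$.

(c) If $s\ge2$ and $R$ is generic, then $J_k(\theta)=\infty$ for every $\theta\ne0$.

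The lower bound in (a) is the quantity in the classical irrepresentable condition. The hypothesis of (b) says that $X_k$ depends on $X_S$ only through $X_j$. It is automatic when $s=1$ and $\rho_{jk}\ne0$.

## 4 Theoretical Properties

Subsection 4.1 treats the condition. Subsections 4.2 and 4.3 treat the estimator, and Subsection 4.4 gives a remedy. Assumptions 1–3 are in force unless stated otherwise.

### 4.1 The Condition Forces Independence

**Theorem 2 (Irrepresentable Constant).** Let $k\notin S$ and $\rho_*=\max_{j\in S}|\rho_{jk}|$. If $\rho_*=0$, then $\Gamma_k\equiv0$. If $\rho_*>0$, the following hold as $\lambda\to0$.

(a) $\liminf\Gamma_k(\lambda)\ge\rho_*^{-1/2}>1$.

(b) If the active covariates are mutually independent, then
$$\Gamma_k(\lambda)\to\sum_{j\in S:\ \rho_{jk}\ne0}|\rho_{jk}|^{-1/2}.$$

(c) If $s\ge2$ and $R$ is generic, then $\Gamma_k(\lambda)\to\infty$.

Hence the centered irrepresentable condition holds along $\lambda_2\to0$ exactly when $X_S$ and $X_{S^c}$ are independent. For a linear kernel, the limit in (b) would be $\sum_j|\rho_{jk}|$.

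### 4.2 False Positives for Signals in the RKHS

A sufficient condition can fail while the estimator still works. The next theorem shows that this is not what happens.

**Theorem 3 (Consistency for All RKHS Signals).**

(a) If $X_S$ and $X_{S^c}$ are independent and all $f_j\in\mathcal M$, then $\mathbb P(\hat S=S)\to1$.

(b) If they are not independent, there are components $f_j\in\mathcal M$ of unit norm for which $\mathbb P(\hat S\subseteq S)\to0$, for all deterministic tuning sequences that also satisfy $\sqrt n\lambda_1^2\to\infty$.

(c) Take the Gaussian kernel $\exp\{-(x-x')^2/(2h^2)\}$ and $S=\{j\}$. Let $f_j(x)=\beta\exp\{-x^2/(2\omega^2)\}$ with $\beta\ne0$ and $\omega^2>h^2/2$, so that $f_j\in\mathcal M$.

- If $\omega^2>1+h^2$ and $\rho_{jk}\ne0$ for some $k\ne j$, then $\mathbb P(\hat S\subseteq S)\to0$.
- If $\omega^2<1+h^2$ and $\lambda_2=0$, then $\mathbb P(\hat S=S)\to1$ for every $R$.

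In (c), the threshold does not involve the size of the correlation. A narrow bump survives a correlation of $0.99$, while a wide one fails at $0.01$. The signals in (b) satisfy the range assumption of Bach (2008), and the bumps in (c) do not.

### 4.3 False Positives in Linear Models

Linear functions lie outside $\mathcal M$, so the fitted norms diverge. We show that, after rescaling, every fitted component of the fit restricted to $S$ converges to a multiple of $\chi$. This yields the following criterion.

**Theorem 4 (Linear Models).** Let $f_j(x)=\beta_jx$ with $\beta_j\ne0$ for $j\in S$.

(a) Let $\lambda_2=0$. If $J_k(\operatorname{sgn}\beta)>1$ for some $k\notin S$, then $\mathbb P(\hat S\subseteq S)\to0$. If the active covariates are mutually independent and $J_k(\operatorname{sgn}\beta)<1$ for all $k\notin S$, then $\mathbb P(\hat S=S)\to1$.

(b) Let $\lambda_2$ be as in Assumption 3. If $R$ is generic, or if some $k\notin S$ satisfies the hypothesis of Lemma 1(b), then $\mathbb P(\hat S\subseteq S)\to0$.

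The exceptional null set of correlation matrices does not depend on $S$, $\beta$, the kernel or the bandwidth. Some dependent exceptions do exist. For example, $J_k(1,-1)=0$ when two independent active covariates have the same correlation with $X_k$.

### 4.4 A Kernel That Restores the Classical Criterion

Let $h_m$ be the orthonormal Hermite polynomials and $0<\zeta<1/3$. Consider the Mehler kernel
$$\kappa_\zeta(x,x')=\sum_{m\ge1}\zeta^mh_m(x)h_m(x')=\frac{1}{\sqrt{1-\zeta^2}}\exp\Big\{\frac{\zeta(x^2+x'^2)}{2(1+\zeta)}-\frac{\zeta(x-x')^2}{2(1-\zeta^2)}\Big\}-1 .$$
Apart from constants, it is a Gaussian kernel multiplied by a weight in each argument. Its RKHS contains every centered polynomial.

**Theorem 5 (Reweighted Gaussian Kernel).** Replace Assumption 2 by $\kappa=\kappa_\zeta$. Suppose that $EU^4<\infty$, that $\lambda_2=0$, and that the centered components lie in the RKHS of $\kappa_\zeta$.

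(a) If $|\rho_{ij}|<1/(2s-1)$ for all $i\ne j$, then $\mathbb P(\hat S=S)\to1$.

(b) In a linear model, let $\gamma=\max_{k\notin S}|R_{kS}R_{SS}^{-1}\operatorname{sgn}\beta|$. Then $\mathbb P(\hat S=S)\to1$ if $\gamma<1$, and $\mathbb P(\hat S\subseteq S)\to0$ if $\gamma>1$.

These are the classical conditions for the Lasso (Zhao and Yu, 2006).

## 5 Application to Autoregressive Designs

The simulations of Yang et al. (2025) use $\rho_{ij}=\rho^{|i-j|}$ with $\rho=1/2$, and the last covariate is always inactive.

**Gaussian covariates.** Their matrix-valued models use $X\sim N(0,R)$. Theorem 2 shows that the irrepresentable condition fails there for every kernel in Assumption 2. Moreover, any $k>\max S$ satisfies the hypothesis of Lemma 1(b) with $j=\max S$. So Theorem 4(b) applies to every linear signal in this design, for every $\rho\ne0$.

**Uniform covariates.** Their Models 2 and 3 use $X_j=2\Phi(Z_j)-1$ with $Z\sim N(0,R)$, $S=\{1,4,8\}$ and a Gaussian kernel. Here $\Gamma_9(\lambda)\to\infty$ for every $\rho\ne0$.

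To see this, suppose that $\Gamma_9$ is bounded along a sequence $\lambda\to0$, and take $f=\kappa(\cdot,2)$. The ridge fits to $f(X_9)$ then have a weak limit in $\mathcal M^S$. By the Markov property, its eighth component equals $G(x)=E\{f(X_9)\mid X_8=x\}$ up to a constant. Hence $G'$ is bounded on $(-1,1)$.

However, $f'$ is bounded below by a positive constant on $[-1,1]$. With $x=2\Phi(z)-1$, this gives
$$|dG/dz|\ge c\exp\{-\rho^2z^2/(4-2\rho^2)\},\qquad dx/dz=2\varphi(z).$$
So $|G'(x)|\to\infty$ as $x\to1$, a contradiction.

## 6 Conclusion

For Gaussian covariates and the usual stationary kernels, the kernel irrepresentable condition amounts to independence of the active and inactive covariates. The Elastic Net then has false positives in linear models for almost every design. This does not contradict the theorems of Yang et al. (2025), but it determines when their hypothesis is available.

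The results have limits. The relevant scale grows only like $\sqrt{\log(1/\lambda_1)}$, so they do not predict error rates at moderate sample sizes. The converse in Theorem 4(a) is proved only for independent active covariates. We do not treat $\lambda_1<n^{-1/2}\log n$, the folded concave refinement of Yang et al., or penalties on empirical $L^2$ norms (Ravikumar et al., 2009; Koltchinskii and Yuan, 2010).

## Supplement: Proofs

### S.1 Additive Functions

Let $\mathcal A$ consist of the variables $r=\sum_{j\in S}r_j(X_j)$ with centered $r_j\in L^2(\varphi)$. Let $c_m\in\mathbb R^S$ collect the $m$th Hermite coefficients of the $r_j$, and let $R^{\circ m}$ denote the entrywise power. The Schur product theorem gives $R_{SS}^{\circ m}\succeq\lambda_{\min}(R)I$, and so
$$Er^2=\sum_{m\ge1}c_m^\top R_{SS}^{\circ m}c_m\ge\lambda_{\min}(R)\sum_{j\in S}Er_j(X_j)^2. \tag{3}$$
In particular, $\mathcal A$ is closed.

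For $u\in L^2(\mathbb R)^S$, let $\mathcal Iu\in\mathcal A$ be the centered version of $\sum_j(g*u_j)(X_j)$. By (3) and $\hat g>0$, the map $\mathcal I$ is injective and has dense range.

For $r\in\mathcal A$ and $1\le i\le p$, put $\nu_i(r)=E\{r\,g(\cdot-X_i)\}$. Then $\nu_S=\mathcal I^*$, $\Sigma_{SS}=\mathcal I^*\mathcal I$ and $\Sigma_{kS}=\nu_k\mathcal I$. By (1), and by centering when $\rho_{ij}=0$,
$$\nu_i(r)=\sum_{j\in S}T_{\rho_{ij}}\sigma_j,\qquad\sigma_j=E\{r_j(X_j)g(\cdot-X_j)\}. \tag{4}$$
In particular,
$$\nu_k(r)=\sum_{j\in S}T_{\rho_{jk}}\nu_j(r)\quad\text{if the active covariates are independent.}\tag{5}$$

For a Matérn kernel and $h\in C_c^\infty(\mathbb R)$, define $h^{[\ell]}\in L^2(\mathbb R)$ by $g*h^{[\ell]}=V_\ell^{-1}h$. The Fourier transform of $V_\ell h^{[\ell]}$ is $\hat h(\xi)/\hat g(\xi/\ell)$. By dominated convergence, $V_\ell h^{[\ell]}\to h$ in $L^2$.

**Lemma S1 (Scaling Limit).** Let $\ell_n\to\infty$ and $r_n\in\mathcal A$ with $\|r_n\|\le e^{C\ell_n^2}$. Suppose that $V_{\ell_n}\nu_j(r_n)\to w_j$ weakly for each $j\in S$. Then the $w_j$ have bounded support, and
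$$\liminf_n\|\nu_k(r_n)\|\ge\Big\|\sum_{j\in S}B_jw_j\Big\| .$$

*Proof.* We first show that, for large $K$, any weak limit $w_i$ of $V_\ell\nu_i(r_n)$ vanishes outside $[-K,K]$.

For the Gaussian kernel, $g^2$ is proportional to the $N(0,v/2)$ density. The Cauchy–Schwarz inequality gives
$$\int_{|t|>K\ell}\nu_i(r_n)^2\le\|r_n\|^2\,E\int_{|t|>K\ell}g(t-X_i)^2dt\le C'e^{2C\ell^2-K^2\ell^2/(2+v)} .$$
For a Matérn kernel, take $h\in C_c^\infty$ supported outside $[-K,K]$. Then
$$|\langle\nu_i(r_n),h^{[\ell]}\rangle|=|E\{r_n\,(V_\ell^{-1}h)(X_i)\}|\le\|r_n\|\,\|h\|\,\varphi(K\ell)^{1/2},$$
and the left side converges to $|\langle w_i,h\rangle|$. In both cases the bound tends to zero when $K$ is large.

We may assume that the lower limit in the statement is finite. Pass to a subsequence that attains it and along which $V_\ell\nu_k(r_n)\to w_k$ weakly. The matrix $M_T=(T_{\rho_{ij}})_{i,j\in S}$ has commuting entries. So (4) and Cramer's rule give
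$$\det(M_T)\,\nu_k(r_n)=\sum_{i,j\in S}T_{\rho_{ki}}\operatorname{adj}(M_T)_{ij}\,\nu_j(r_n).$$
The operators on both sides are finite combinations of the $T_a$. By (2), with $M=(D_{\rho_{ij}})_{i,j\in S}$,
$$\det(M)\,w_k=\sum_{i,j\in S}D_{\rho_{ki}}\operatorname{adj}(M)_{ij}\,w_j. \tag{6}$$

Consider formal sums $\sum c_aD_a$ over $0<|a|\le1$, with finitely many terms outside each neighborhood of zero. They form a commutative ring that acts on functions with bounded support. The off-diagonal correlations have modulus below one, so $M$ has the inverse $\sum_{d\ge0}(I-M)^d$ over this ring. Hence $\det M$ is invertible, and
$$\sum_iD_{\rho_{ki}}(M^{-1})_{ij}=B_j. \tag{7}$$
Multiplying (6) by $(\det M)^{-1}$ gives $w_k=\sum_jB_jw_j$. The norm is weakly lower semicontinuous, which finishes the proof. ∎

Let $\Lambda_k$ be the supremum of $\|\sum_jB_jw_j\|$ over odd unit vectors $w_j\in L^2(\mathbb R)$ with bounded support.

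**Lemma S2.** For every $c<\Lambda_k$ there is $r\in\mathcal A$ with $\|\nu_j(r)\|=1$ for all $j\in S$ and $\|\nu_k(r)\|>c$. If $\rho_*>0$, then $\Lambda_k\ge\rho_*^{-1/2}$.

*Proof.* Choose admissible $w_j$ with $\|\sum_jB_jw_j\|>c$. Put
$$\alpha_j=\frac{V_\ell^{-1}w_j}{\varphi\,\|g*V_\ell^{-1}w_j\|}.$$
The norm in the denominator tends to one. The functions $\alpha_j$ are odd, hence centered, and their $L^2(\varphi)$ norms are $e^{O(\ell^2)}$.

We solve $E(r\mid X_j)=\alpha_j(X_j)$, $j\in S$, by inverting $R_{SS}^{\circ m}$ in each Hermite degree. The inverses are uniformly bounded, so $r\in\mathcal A$ and $\|r\|=e^{O(\ell^2)}$. Now $\nu_j(r)=g*(\alpha_j\varphi)$ has unit norm, and $V_\ell\nu_j(r)\to w_j$. Lemma S1 gives the first claim for large $\ell$.

For the second claim, choose $j_*$ with $|\rho_{j_*k}|=\rho_*$. Choose $b\in(0,1)$ larger than every absolute correlation between distinct active covariates. Let $w_{j_*}$ be supported in $b<|x|\le1$, and let the other $w_j$ be supported in $|x|\le b$. On $|x|>b\rho_*$, the only term of $\sum_jB_jw_j$ that contributes is $D_{\rho_{j_*k}}w_{j_*}$. This term is supported there and has norm $\rho_*^{-1/2}$. ∎

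**Proof of Lemma 1.** Under the hypothesis of (b), the row $(D_{\rho_{ki}})_{i\in S}$ is $D_{\rho_{jk}}$ times row $j$ of $M$. By (7), $B_j=D_{\rho_{jk}}$ and the other $B_i$ vanish. This proves (b).

For (a) and (c), suppose that $w=\sum_j\theta_jB_j\psi$ lies in $L^2$. Since $\psi$ is odd, we can write $w=\sum_{0<a<1}c_aD_a\psi$. Here $c_a$ is the sum of $\theta_{i_0}(-1)^{d(\pi)}\operatorname{sgn}\rho_\pi$ over the walks with $|\rho_\pi|=a$.

Let $R(z)$ have entries $\operatorname{sgn}(\rho_{ij})|\rho_{ij}|^z$, with zero entries left as zero. For large $\operatorname{Re}z$, absolute convergence gives
$$B(z):=\sum_ac_aa^z=R_{kS}(z)R_{SS}(z)^{-1}\theta,\qquad\int_0^1w(x)x^zdx=\sqrt{\tfrac32}\;\frac{B(z)}{z+2}.$$
The integral is holomorphic for $\operatorname{Re}z>-1/2$, so $B$ extends holomorphically to that half-plane. At $z=1$, the Cauchy–Schwarz inequality gives $|B(1)|\le\|w\|$. This is (a).

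Next, $B$ is bounded on every strip $-1/4\le\operatorname{Re}z\le x_1$. Suppose instead that $|B(x_n+it_n)|\to\infty$ with $x_n\to x$. Write $B=A/\Delta$, where $A$ and $\Delta=\det R_{SS}(z)$ are exponential polynomials and $\Delta$ has constant term one. Along a subsequence, $\Delta(\cdot+it_n)$ converges locally uniformly to an exponential polynomial with constant term one. Choose a small circle about $x$, inside the half-plane, on which this limit has no zero. The functions $B(\cdot+it_n)$ are uniformly bounded on that circle for large $n$, and hence inside it. This is a contradiction.

For large $x$,
$$c_a=\lim_{T\to\infty}\frac1{2T}\int_{-T}^TB(x+it)\,a^{-x-it}\,dt .$$
By boundedness and Cauchy's theorem, we may move to $x=-1/4$. Therefore $|c_a|\le Ca^{1/4}$.

If $R$ is generic, two walks with the same absolute weight use the same edges with the same multiplicities. They have the same length and the same signed weight. They also have the same starting point, since it is the only vertex of odd degree in $S$. Thus $|c_a|\ge|\theta_j|$ whenever $a$ is the absolute weight of a walk from $j$. For $s\ge2$ such weights are arbitrarily small. So $\theta=0$, which proves (c). ∎

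**Proof of Theorem 2.** If $\rho_*=0$, then $\nu_k=0$ by (4). In general, for $r\in\mathcal A$,
$$\Sigma_{kS}(\Sigma_{SS}+\lambda)^{-1}\nu_S(r)=\nu_k\big(\mathcal I\mathcal I^*(\mathcal I\mathcal I^*+\lambda)^{-1}r\big)\to\nu_k(r),$$
because $\mathcal I$ has dense range. Lemma S2 therefore gives $\liminf\Gamma_k(\lambda)\ge\Lambda_k$. This proves (a). It also proves (c), since $\Lambda_k\ge J_k(1,\dots,1)=\infty$.

In (b), $\Sigma_{SS}$ is block diagonal and $\Sigma_{kj}=T_{\rho_{jk}}\Sigma_{jj}$, which gives the upper bound. Also $B_j=D_{\rho_{jk}}$. For the lower bound, take $w_j=|\rho_{jk}|^{-1/2}D_{1/\rho_{jk}}\psi$ whenever $\rho_{jk}\ne0$. These are unit vectors, and $B_jw_j=|\rho_{jk}|^{-1/2}\psi$. ∎

### S.2 Reduction to a Deterministic Problem

Let $F\in\mathcal A$ be the centered regression function. Let $b$ be the covariance of $U$ with the feature maps, and let $\hat b,\hat\Sigma$ be the sample versions of $b,\Sigma$. Second moment calculations give
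$$\eta_n=\|\hat b-b\|+\|\hat\Sigma-\Sigma\|=O_P(n^{-1/2}).$$
So the events $\{\eta_n\le n^{-1/2}(\log n)^{1/8}\}$ have probability tending to one. We fix an arbitrary sequence of samples in these events, with arbitrary admissible tuning parameters, and argue deterministically.

After eliminating the intercept, the negative gradient of the loss is $\hat\nu(u)=\hat b-\hat\Sigma u$. For $u$ supported on $S$,
$$\|\hat\nu_i(u)-\nu_i(F-\mathcal Iu)\|\le\eta_n(1+\|u\|).\tag{8}$$
Let $\hat u$ be any minimizer among vectors supported on $S$, and write $\hat\nu_i=\hat\nu_i(\hat u)$. The KKT conditions give
$$\hat\nu_j=\lambda_1\hat u_j/\|\hat u_j\|+\lambda_2\hat u_j\qquad\text{if }\hat u_j\ne0.\tag{9}$$
All minimizers of the restricted problem have the same residuals, and the same is true of the full problem. The KKT conditions therefore yield two criteria.

- If $\|\hat\nu_k\|>\lambda_1$ for some $k\notin S$, no full minimizer is supported in $S$.
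- If $\|\hat\nu_k\|<\lambda_1$ for all $k\notin S$, the full and restricted minimizers coincide.

Write $\operatorname{pen}(u)=\sum_j(\lambda_1\|u_j\|+\lambda_2\|u_j\|^2/2)$.

**Lemma S3.** Let $1\le N=O(\log^{3/4}n)$. Suppose that $\|u^\circ\|=O(N)$ and $\|F-\mathcal Iu^\circ\|=o(\lambda_1)$. Then $\|\hat u\|=O(N)$, and for any $u$ supported on $S$ with $\|u\|=O(N)$,
$$\tfrac12\|\mathcal I(\hat u-u^\circ)\|^2+\operatorname{pen}(\hat u)\le\tfrac12\|\mathcal I(u-u^\circ)\|^2+\operatorname{pen}(u)+o(\lambda_1N).\tag{10}$$
If $F=\mathcal Iu^\circ$ for a fixed $u^\circ$ and $N=1$, the remainder is $O(\eta_n)$ and $\hat u\to u^\circ$ in norm.

*Proof.* We have $\eta_nN=o(\lambda_1)$, so (8) gives $\|\hat\nu(u^\circ)\|=o(\lambda_1)$. The empirical loss at $u$, minus its value at $u^\circ$, equals
$$-\langle\hat\nu(u^\circ),u-u^\circ\rangle+\tfrac12\langle u-u^\circ,\hat\Sigma(u-u^\circ)\rangle .$$
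The second term is nonnegative. Hence $\operatorname{pen}(\hat u)\le\operatorname{pen}(u^\circ)+o(\lambda_1)\|\hat u-u^\circ\|$, which forces $\|\hat u\|=O(N)$.

On vectors of norm $O(N)$, the displayed expression differs from $\frac12\|\mathcal I(u-u^\circ)\|^2$ by $O(N\|\hat\nu(u^\circ)\|+\eta_nN^2)$. This gives (10) with both remainders.

In the last case, take $u=u^\circ$ in (10). Then $\mathcal I\hat u\to\mathcal Iu^\circ$, so injectivity and boundedness give $\hat u\to u^\circ$ weakly. Thus $\liminf\|\hat u_j\|\ge\|u_j^\circ\|$ for each $j$. Since $\operatorname{pen}(\hat u)\le\operatorname{pen}(u^\circ)+o(\lambda_1)$, each norm converges. The convergence is therefore strong. ∎

**Proof of Theorem 3.** In each part $F=\mathcal Iu^\circ$, so $\hat u\to u^\circ$ and all active components are eventually nonzero.

(a) Here $\nu_k=0$, so $\|\hat\nu_k\|=o(\lambda_1)$ by (8).

(b) Choose $k$ with $\rho_*>0$. Lemma S2 gives $r$ such that the vectors $u_j^\circ=\nu_j(r)$ have unit norm and $\|\nu_k(r)\|>1$. Take $f_j=g*u^\circ_j$. We use the standard source-condition argument (Burger and Osher, 2004; Bach, 2008).

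We may restrict further to $\eta_n\le\lambda_1^2$, an event whose probability tends to one. By convexity,
$$\operatorname{pen}(\hat u)-\operatorname{pen}(u^\circ)\ge(\lambda_1+\lambda_2)\langle u^\circ,\hat u-u^\circ\rangle=(\lambda_1+\lambda_2)E\{r\,\mathcal I(\hat u-u^\circ)\}.$$
Together with (10), this gives $\|\mathcal I(\hat u-u^\circ)\|=O(\lambda_1)$. So $r_n=(F-\mathcal I\hat u)/(\lambda_1+\lambda_2)$ is bounded in $\mathcal A$.

By (8) and (9), $\nu_S(r_n)\to\nu_S(r)$. Since $\nu_S$ is injective on $\mathcal A$, we have $r_n\to r$ weakly. Hence $\liminf\|\hat\nu_k\|/\lambda_1\ge\|\nu_k(r)\|>1$.

(c) Here $h^2=2v$, and the Fourier transform of $u^\circ$ is proportional to $e^{-(\omega^2-v)\xi^2/2}$. For $\rho=\rho_{jk}\ne0$, a Gaussian integral gives
$$Q:=\frac{\|T_\rho u^\circ\|}{\|u^\circ\|}=\Big\{\frac{\omega^2-v}{(1-\rho^2)(1+v)+\rho^2(\omega^2-v)}\Big\}^{1/4}.$$
The sign of $Q-1$ is that of $\omega^2-1-2v$. For $\rho=0$, put $Q=0$. By (5), (8) and (9),
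$$\|\hat\nu_k\|=(\lambda_1+\lambda_2\|u^\circ\|)\{Q+o(1)\}.$$
Both assertions follow from the two criteria. ∎

### S.3 The Shape of the Fit to a Linear Function

For a standard normal variable $Z$, put $e(u)=\operatorname{Var}\{(g*u)(Z)-Z\}$.

**Lemma S4.** Let $\lambda\to0$. There is a constant $c>0$, depending only on the kernel, such that the following hold with $\ell=c\sqrt{\log(1/\lambda)}$ and $N=\ell^{3/2}$.

(a) There are $u$ with $\|u\|=O(N)$ and $e(u)=o(\lambda^2)$.

(b) For each $\delta>0$ there are $u$ with $\limsup\|u\|/N\le\|\chi\|+\delta$ and $e(u)=o(\lambda)$.

(c) If $e(u)=O(\lambda N^2)$ and $V_\ell u/N\to w$ weakly, then the odd part of $w$ equals $x$ on $[-1,1]$.

*Proof for Matérn kernels.* Take $c=\sqrt2$, so that $\varphi(a\ell)=\lambda^{a^2}/\sqrt{2\pi}$. Let $h\in C_c^\infty$ equal $x$ on $[-a,a]$, with $|h(x)|\le|x|$. Put $u=Nh^{[\ell]}$, so that $g*u=\ell h(\cdot/\ell)$. Then
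$$\|u\|/N\to\|h\|,\qquad e(u)\le4E(Z^2;|Z|>a\ell)=O(\ell\lambda^{a^2}).$$
Taking $a=2$ proves (a). Taking $a>1$ close to one, with the support of $h$ close to $[-1,1]$, proves (b).

For (c), let $h\in C_c^\infty$ be odd and supported in $[-a,a]$, with $a<1$. Since $\int h=0$, the Cauchy–Schwarz inequality gives
$$\Big|\int\{(g*u)(x)-x\}\,V_\ell^{-1}h(x)\,dx\Big|\le e(u)^{1/2}\|h\|\,\varphi(a\ell)^{-1/2}=o(N).$$
After division by $N$, the integral converges to $\int(w-x)h$. This proves (c).

*Proof for the Gaussian kernel.* Let $\mathcal C$ be the operator on $L^2(\mathbb R)$ with $\langle u,\mathcal Cu\rangle=E(g*u)(Z)^2$. Its integral kernel is proportional to
$$\exp\Big\{-\frac{(1+v)(x^2+x'^2)-2xx'}{2v(2+v)}\Big\}.$$
By Mehler's formula, $\mathcal C=c_0\exp\{-c_1(x^2-c_2\partial_x^2)\}$ for positive constants $c_0,c_1,c_2$. Take $c=c_1^{-1/2}$. Then
$$V_\ell\,\mathcal C\,V_\ell^{-1}=c_0\lambda^{H_\ell},\qquad H_\ell=x^2-c_2\ell^{-4}\partial_x^2 .$$

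The operators $H_\ell$ converge to multiplication by $x^2$ on the common core $C_c^\infty$, and the limit has no eigenvalues. Convergence on a common core implies strong resolvent convergence. That in turn implies strong convergence of spectral projections onto intervals whose endpoints are not eigenvalues of the limit (Reed and Simon, 1980, Theorems VIII.25 and VIII.24). Thus
$$\Pi_a:=1\{H_\ell<a\}\to1\{x^2<a\}\quad\text{strongly, for every }a>0 .$$

Let $\chi_K(x)=x1\{|x|\le K\}$ and $u^\circ=\chi_{K\ell}$, so that $V_\ell u^\circ=N\chi_K$. Let $W\sim N(0,v)$ be independent of $Z$. Jensen's inequality gives
$$e(u^\circ)\le E\{(Z+W)^2;|Z+W|>K\ell\}=o(\lambda^2)$$
for a large fixed $K\ge2$. This proves (a).

For (b), define $u$ by $V_\ell u=N\Pi_a\chi_K$ with $1<a<2$. Then
$$\langle u-u^\circ,\mathcal C(u-u^\circ)\rangle=O(N^2\lambda^a)=o(\lambda),\qquad\|u\|/N\to\|\chi_{\sqrt a}\| .$$
Now take $a$ close to one.

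For (c), let $u^{\rm o}$ be the odd part of $u$. The variance of a function of $Z$ is at least the second moment of its odd part. So for $0<a<1$,
$$c_0\lambda^aN^2\,\|\Pi_a(V_\ell u^{\rm o}/N-\chi_K)\|^2\le\operatorname{Var}\{g*(u-u^\circ)(Z)\}=O(\lambda N^2).$$
The norm on the left tends to zero. Passing to the weak limit and letting $a\uparrow1$ proves (c). ∎

**Proof of Theorem 4.** Use Lemma S4 with $\lambda=\lambda_1$. Assumption 3 gives $N=O(\log^{3/4}n)$. Let $u_j^\circ$ be $\beta_j$ times the vector in Lemma S4(a). Then Lemma S3 applies.

Put $\hat w_j=V_\ell\hat u_j/N$ and $t_n=\lambda_2N/\lambda_1$. It suffices to argue along subsequences on which $\hat w_j\to w_j$ weakly and $t_n/(1+t_n)\to\tau\in[0,1]$. Let $P(x)=(1-\tau)x+\tau x^2/2$, which is strictly increasing on $[0,\infty)$.

In (10), take $u_j$ to be $\beta_j$ times the vector in Lemma S4(b). Divide by $\lambda_1N(1+t_n)$, pass to the limit, and then let $\delta\to0$. This gives
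$$\limsup\sum_jP(\|\hat w_j\|)\le\sum_jP(|\beta_j|\,\|\chi\|).\tag{11}$$

Inequality (10) also gives $\|\mathcal I(\hat u-u^\circ)\|^2=O(\lambda_1N^2)$. By (3), $e(\hat u_j/\beta_j)=O(\lambda_1N^2)$. Lemma S4(c) then shows that $\|w_j\|\ge|\beta_j|\,\|\chi\|$, with equality only if $w_j=\beta_j\chi$. Combining this with (11), we obtain
$$\hat w_j\to\beta_j\chi\quad\text{in norm, for every }j\in S .$$

Let $r_n=(F-\mathcal I\hat u)/\{\lambda_1(1+t_n)\}$. Its norm is $e^{O(\ell^2)}$. By (8) and (9),
$$V_\ell\nu_j(r_n)\to\theta_j\psi\ \text{ in norm},\qquad\theta_j=(1-\tau)\operatorname{sgn}\beta_j+\tau\|\chi\|\beta_j .$$
Lemma S1 and (8) give
$$\liminf\frac{\|\hat\nu_k\|}{\lambda_1(1+t_n)}\ge J_k(\theta).\tag{12}$$

If $\lambda_2=0$, then $t_n=0$ and $\theta=\operatorname{sgn}\beta$. This proves the first assertion of (a). If in addition the active covariates are independent, (5) and (2) show that $\|\hat\nu_k\|/\lambda_1\to J_k(\operatorname{sgn}\beta)$. This proves the second assertion.

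In (b), Lemma 1 provides $k\notin S$ with $J_k(\theta')>1$ whenever $\min_j|\theta_j'|\ge1$. If $\tau<1$, then $1+t_n\to1/(1-\tau)$, and the vector $\theta/(1-\tau)$ has this property. So (12) gives $\liminf\|\hat\nu_k\|/\lambda_1>1$. If $\tau=1$, then $J_k(\theta)>0$ by homogeneity, and $\|\hat\nu_k\|/\lambda_1\to\infty$. ∎

### S.4 The Reweighted Kernel

**Proof of Theorem 5.** Use the feature map $x\mapsto(\zeta^{m/2}h_m(x))_{m\ge1}$. Since $\zeta<1/3$, we have $E\kappa_\zeta(Z,Z)^2<\infty$. Together with $EU^4<\infty$, this gives $\eta_n=O_P(n^{-1/2})$. The map $\mathcal I$ is injective by (3). So the argument of Section S.2 applies unchanged, and $\hat u\to u^\circ$.

The $m$th coordinate of $\nu_i(r)$ is $\zeta^{m/2}\sum_{j\in S}\rho_{ij}^m(c_m)_j$. Hence
$$\nu_k(r)_m=\sum_{j\in S}b_j^{(m)}\nu_j(r)_m,\qquad b^{(m)}=R_{kS}^{\circ m}(R_{SS}^{\circ m})^{-1},$$
and the $b^{(m)}$ are uniformly bounded. By (8) and (9), $\hat\nu_k/\lambda_1$ converges in norm to the vector with coordinates $\sum_jb_j^{(m)}u_{jm}^\circ/\|u_j^\circ\|$.

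In a linear model only $m=1$ contributes, which gives (b). For (a), let $\varepsilon=\max_{i\ne j}|\rho_{ij}|$. Diagonal dominance gives $|b_j^{(m)}|\le\varepsilon/\{1-(s-1)\varepsilon\}$. The limit therefore has norm at most $s\varepsilon/\{1-(s-1)\varepsilon\}<1$. ∎
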